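\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathbf{1}}

\begin{document}

\title{The Distribution of Individual Treatment Effects in Regression Kink Designs with Outcome-Contingent Benefits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regression kink designs with a binary treatment are known to identify the marginal distributions of the two potential outcomes. We study their joint distribution. Outcomes are bounded, and participants receive the greater of two benefit formulas, whose differences in intercept and in slope with respect to the outcome are two endogenous running variables. Consider the marginal compliers at the point where the formulas coincide. Under smoothness conditions and without an instrument, a Wald ratio taken along rays identifies the joint distribution of each potential outcome with a draw from the individual's own risk-adjusted forecast of her treated outcome. This yields sharp bounds when beliefs are unrestricted. The joint distribution of the potential outcomes is point identified if individuals know their treated outcome, which is testable. It is also point identified if they are risk neutral, hold correct beliefs, and have potential outcomes that are independent given their information. In both cases, given two bounded derivatives and bounded densities, we estimate the distribution function of individual effects uniformly at the rate $n^{-1/6}$. No estimator has a faster worst-case rate in this design, even for the average effect.
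\end{abstract}

\newpage

\section{Introduction}

What a kink identifies has been worked out one parameter at a time. Card, Lee, Pei and Weber (2015) and Dong (2018) treat mean effects, for continuous and binary treatments respectively. Chiang and Sasaki (2019) and Chen, Chiang and Sasaki (2020) treat quantiles in the same two cases. Wang and Zhang (2025) and Schindl and Wasserman (2026) add smooth functionals and Wasserstein derivatives. For a binary treatment, this line of work ends at the two marginal distributions. These do not determine how many people the treatment harms, and differences of their quantiles are individual effects only under rank invariance. This paper shows that a kink can also reveal how the two potential outcomes are paired.

We start from an observation of Chen, Chiang and Sasaki (2020): the compliers at a kink form an event of probability zero, reached as a limit. A distribution conditional on such an event depends on how the limit is taken. A small grant attracts all nearly indifferent people alike, whereas a small payment made only after a low outcome attracts those who expect a low outcome. Both groups leave the untreated sample, where the \emph{other} potential outcome is recorded. Comparing the two limits therefore links the two potential outcomes.

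Specifically, let a participant with outcome $s$ receive $\max\{0,X_1-X_2s\}$ on top of a smooth schedule. The running variables $X_1$ and $X_2$ may be related to all unobservables and may affect outcomes directly, provided that they do so smoothly. Each ray into the origin gives a different limit. For bounded outcomes, Theorem \ref{th:id} shows that these limits identify the distributions of $(S,Y^0)$ and of $(S,Y^1)$ among marginal compliers. Here $S$ is an unobserved draw from the individual's forecast of $Y^1$, weighted by her marginal utility of money. Theorem \ref{th:sharp} gives the sharp identified set for the distribution of $(Y^0,Y^1)$ when forecasts may be arbitrarily wrong. Theorem \ref{th:point} gives point identification in two cases. In the first, individuals know $Y^1$. In the second, they are risk neutral, their beliefs are correct, and $Y^0$ and $Y^1$ are independent given what they know, as when they know $Y^0$. The second case extends, for a reweighted complier population, to an unknown common attitude toward risk. Neither case restricts the copula of the potential outcomes.

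Outside kink designs, the joint distribution has a long literature. Heckman, Smith and Clements (1997) and Fan and Park (2010) study bounds based on the marginals. Point identification has been obtained from price variation in the pure Roy model (Heckman and Honor\'e, 1990), from factor structures (Carneiro, Hansen and Heckman, 2003), and from restrictions on ranks or supports (Liang, 2026; Koch and Imai, 2026). The closest work is Gautier and Hoderlein (2015). They use exogenous instruments to identify outcome distributions conditional on finitely many random coefficients in the selection equation, and then derive conditional bounds and point identification under conditional independence. We follow their plan of conditioning on a first-stage unobservable. Our coefficient, however, is an entire probability measure, we never recover its distribution, and we have no instrument. We also use two ideas from economic theory: contract terms sort people at the margin (Veiga and Weyl, 2016), and outcome-contingent payments reveal beliefs (Chassang, Padr\'o i Miquel and Snowberg, 2012). To our knowledge, no earlier result identifies the joint distribution from a kink in take-up.

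The identifying formula differentiates once more than the usual kink formula, which suggests a slower rate of convergence. Theorem \ref{th:rate} shows that, with two bounded derivatives and bounded densities, there is no such loss. In the two cases above, a ratio of sample means estimates the joint distribution function and the distribution function of individual effects uniformly at the rate $n^{-1/6}$. This is the minimax rate for the average effect in the same design.

Section \ref{sec:id} contains the identification results and their proofs. Section \ref{sec:est} describes the estimator, and Section \ref{sec:sum} concludes. The rate theorem is stated in Appendix \ref{sec:theory} and proved in Appendix \ref{sec:proofs}.

\section{Identification: the Main Results}\label{sec:id}

The researcher observes $(Y,D,X)$, generated by
\begin{align}
Y&=DY^1+(1-D)Y^0,\label{eq:y}\\
D&=\I\{h(X,W)\ge V\}.\label{eq:d}
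\end{align}
The potential outcomes $Y^0$ and $Y^1$ lie in $[0,1]$. The vector $X$ of running variables has a positive density near $0$. The unobserved type $W$ takes values in a standard Borel space and collects information, beliefs and tastes. The unobserved scalar $V$ is a net cost of participation. None of these variables is assumed independent of any other.

A participant whose outcome turns out to be $s$ receives $T(X,s)=T_0(X,s)+b(X,s)$. The part $T_0$ is smooth in $x$. The part $b$ is known and satisfies $|b(x,s)|\le L|x|$ for some $L$. Our main design has $X\in\mathbb{R}^2$ and
\begin{equation}\label{eq:b}
b(x,s)=(x_1-x_2s)_+ .
\end{equation}
This is a means-tested supplement with guarantee $x_1$ and withdrawal rate $x_2$. It also describes the greater of two formulas whose difference is linear in the outcome. If the intercept and slope of that difference are smooth functions of two observed characteristics, and vanish together at a point where their Jacobian is nonsingular, they can serve as the coordinates.

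\begin{assumption}[Kink in an Outcome-Contingent Benefit]\label{a:id}
The following hold for $x$ in a neighborhood of $0$.
\newline
(i) $|h(x,w)|\le L|x|$. There are probability measures $q_w$ on $[0,1]$ and vectors $\ell(w)$, measurable in $w$, such that for each $w$
\[
h(x,w)=\int b(x,s)\,q_w(ds)+\ell(w)^\top x+o(|x|)\qquad\text{as }x\to0 .
\]
(ii) For each $y$, the functions $A_1(x,y)=P(Y^1\le y,V\le0|X=x)$ and $A_0(x,y)=P(Y^0\le y,V>0|X=x)$ are differentiable in $x$ at $0$.
\newline
(iii) Given $X=x$, $(W,V)$ has a density $f(w,v|x)$ with respect to $\nu(dw)\,dv$ for some probability measure $\nu$, and $f$ is bounded for $(v,x)$ near $(0,0)$. For each $(y_0,y_1)$ and $\nu$-almost every $w$, the product $f(w,v|x)F_{Y^0Y^1|WVX}(y_0,y_1|w,v,x)$ is continuous in $(v,x)$ at $(0,0)$.
\newline
(iv) $f^*=\int f(w,0|0)\,\nu(dw)>0$.
\end{assumption}

Part (i) is the first-order form of expected utility. Suppose that type $w$ holds a belief $B_w$ about her $Y^1$ and values participation at $\int U_w(T(x,s),s,x)B_w(ds)$, with $U_w$ smooth. Let $\lambda_w(s)>0$ be her marginal utility of money at $x=0$ when the outcome is $s$. Subtracting the value at $x=0$ and dividing by $\int\lambda_w\,dB_w$ gives the expansion in (i), with $q_w(ds)\propto\lambda_w(s)B_w(ds)$ and with $V$ measured in money. We call $q_w$ the \emph{forecast} of type $w$. It need not be correct. Parts (ii) and (iii) say that the data would be smooth in $x$ if choices were frozen at the threshold that applies at $x=0$. Part (iv) says that some people are indifferent.

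The marginal compliers are those with $(V,X)=(0,0)$. We write $P^*$ and $\E^*$ for their distribution and expectation. Under $P^*$, the type $W$ has density $f(w,0|0)/f^*$, and $(Y^0,Y^1)$ has distribution function $F_{Y^0Y^1|WVX}(\cdot|W,0,0)$ given $W$. Let $S$ be drawn from $q_W$, independently of $(Y^0,Y^1)$ given $W$, and put
\[
G_d(k,y)=P^*(S\le k,\,Y^d\le y).
\]
On the side of the data, define $\mu_d(x,y)=P(Y\le y,D=d|X=x)$ and its slope along the ray through $(k,1)$,
\[
R_d(k,y)=\lim_{r\downarrow0}\frac{\mu_d((rk,r),y)-\mu_d(0,y)}{r}.
\]

\begin{theorem}[Identification]\label{th:id}
Under Assumption \ref{a:id} with the benefit (\ref{eq:b}), $R_d(k,y)$ exists and has a right derivative $R_d'(k,y)$ in $k$. For $d\in\{0,1\}$ and $k,y\in[0,1]$,
\begin{equation}\label{eq:wald}
G_d(k,y)=\frac{R_d'(k,y)-R_d'(-1,y)}{R_d'(1,1)-R_d'(-1,1)}.
\end{equation}
The formula for a given $d$ uses Assumption \ref{a:id} (ii) only for that $d$.
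\end{theorem}

The design thus supplies the distributions that we would have if the forecast draw $S$ were an observed covariate.

\bigskip\noindent\textbf{Proof of Theorem \ref{th:id}:}
The first part of the argument applies to any $b$. Put $e_d=2d-1$ and $\varphi_d(y|w,v,x)=f(w,v|x)F_{Y^d|WVX}(y|w,v,x)$. By (\ref{eq:y}) and (\ref{eq:d}),
\[
\mu_d(x,y)=A_d(x,y)+e_d\int\!\!\int_0^{h(x,w)}\varphi_d(y|w,v,x)\,dv\,\nu(dw).
\]
By parts (i) and (iii), for $\nu$-almost every $w$ the inner integral equals
\[
\Big\{\int b(x,s)\,q_w(ds)+\ell(w)^\top x\Big\}\varphi_d(y|w,0,0)+o(|x|).
\]
Part (i) implies $|\ell(w)|\le2L$, so the remainder divided by $|x|$ is bounded uniformly in $w$. Bounded convergence gives
\begin{equation}\label{eq:exp0}
\mu_d(x,y)=A_d(x,y)+e_df^*\,\E^*\big[\{b(x,S)+\ell(W)^\top x\}\I\{Y^d\le y\}\big]+o(|x|).
\end{equation}
Part (ii) has not been used so far. With it, there is a vector $c_d(y)$ such that
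\begin{equation}\label{eq:exp}
\mu_d(x,y)=\mu_d(0,y)+c_d(y)^\top x+e_df^*\,\E^*\big[b(x,S)\I\{Y^d\le y\}\big]+o(|x|).
\end{equation}

Now take $b$ from (\ref{eq:b}) and $x=(rk,r)$. Then
\[
R_d(k,y)=c_{d1}(y)k+c_{d2}(y)+e_df^*\,\E^*\big[(k-S)_+\I\{Y^d\le y\}\big].
\]
The remainder in (\ref{eq:exp}) is small uniformly over directions. The same limits are therefore reached along points that avoid any given null set, and $R_d$ is determined by the distribution of the data. The right derivative of $(k-S)_+$ is $\I\{S\le k\}$, so bounded convergence gives $R_d'(k,y)=c_{d1}(y)+e_df^*G_d(k,y)$. Since $G_d(-1,y)=0$, $G_d(1,1)=1$ and $f^*>0$, equation (\ref{eq:wald}) follows.
\qed

\bigskip\noindent\textbf{Discussions of Theorem \ref{th:id}:}
With a scalar $X$ and $b(x,s)=x_+$, expansion (\ref{eq:exp}) returns the Wald ratio of Chen, Chiang and Sasaki (2020) for $P^*(Y^d\le y)$. So $P^*$ describes the population that their method reaches with a kink in a lump-sum grant. In design (\ref{eq:b}), the benefit is a small put option on $Y^1$ with strike $k=x_1/x_2$, and differentiating in the strike is the device of Breeden and Litzenberger (1978). It survives the endogeneity of $X$ because smooth confounding contributes only an affine function of $k$ to $R_d$.
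$\triangle$

\bigskip
We next ask what the data imply about the pair $(Y^0,Y^1)$. The \emph{identified set} consists of its distributions under $P^*$, across all models that satisfy Assumption \ref{a:id} and generate the observed distribution of $(Y,D,X)$. Let $F_d(y|s)=P^*(Y^d\le y|S=s)$, which Theorem \ref{th:id} identifies.

\begin{theorem}[Sharp Bounds]\label{th:sharp}
Under Assumption \ref{a:id} with the benefit (\ref{eq:b}), the identified set consists exactly of the mixtures $\E^*[\Lambda_S]$, where $s\mapsto\Lambda_s$ is measurable and $\Lambda_s$ has marginals $F_0(\cdot|s)$ and $F_1(\cdot|s)$. In particular, both bounds in
\begin{align*}
\E^*\big[(F_0(y_0|S)+F_1(y_1|S)-1)_+\big]&\le P^*(Y^0\le y_0,Y^1\le y_1)\\
&\le\E^*\big[\min\{F_0(y_0|S),F_1(y_1|S)\}\big]
\end{align*}
are attained. The set is a singleton if and only if, almost surely, at least one of $F_0(\cdot|S)$ and $F_1(\cdot|S)$ is degenerate.
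\end{theorem}

\noindent\textbf{Proof of Theorem \ref{th:sharp}:}
Conditioning on $S$ and applying Theorem \ref{th:id} shows that every member of the identified set has the stated form. For the converse, fix $(\Lambda_s)$. Let $\mathcal{C}_s$ be the copula of $\Lambda_s$ given by the distributional transform (R\"uschendorf, 2009), which is measurable in $s$.

In the true model, give every individual a draw $S$ from $q_W$, independent of all other variables given $W$. Define
\[
\tilde W=S,\qquad\tilde h(x,s)=b(x,s),\qquad\tilde V=V-h(X,W)+b(X,S).
\]
Then $D=\I\{\tilde h(X,\tilde W)\ge\tilde V\}$, and Assumption \ref{a:id} (i) holds with $\tilde q_s$ the point mass at $s$ and $\tilde\ell=0$. Write $\nu(dw)q_w(ds)=\tilde\nu(ds)\kappa(dw|s)$. Given $X=x$, the sub-density of $(S,\tilde V)$ on the event $\{Y^d\le y\}$, with respect to $\tilde\nu(ds)\,dv$, is
\[
\tilde\varphi_d(y|s,v,x)=\int\varphi_d\big(y\,\big|\,w,\,v+h(x,w)-b(x,s),\,x\big)\,\kappa(dw|s).
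\]
It is bounded near $(v,x)=(0,0)$. For each $y$ and $\tilde\nu$-almost every $s$, it is continuous at $(0,0)$ by bounded convergence. Put $\tilde f=\tilde\varphi_d(1|\cdot)$, which does not depend on $d$, and $\tilde F_d=\tilde\varphi_d/\tilde f$ wherever $\tilde f>0$. At the origin, $\tilde f(s,0|0)\tilde\nu(ds)=f^*P^*(S\in ds)$, and $\tilde F_d(\cdot|s,0,0)=F_d(\cdot|s)$ for $P^*$-almost every $s$.

Now redraw the potential outcomes, given $(S,\tilde V,X)$, from the distribution function $\mathcal{C}_S(\tilde F_0,\tilde F_1)$. Both conditional marginals are preserved and $D$ is a function of the conditioning variables. Hence the distribution of $(Y,D,X)$ is unchanged. The marginal compliers of the new model have the same $f^*$, $G_0$ and $G_1$, and their joint outcome distribution is $\E^*[\Lambda_S]$.

Parts (ii) and (iii) remain to be checked. If $\tilde f(s,0|0)>0$, then $\tilde f\,\mathcal{C}_s(\tilde F_0,\tilde F_1)$ is continuous at the origin because copulas are continuous. If $\tilde f(s,0|0)=0$, it is continuous because it lies between $0$ and $\tilde f$. This gives (iii). Consequently (\ref{eq:exp0}) holds in both models, with the same left side and the same term in $b$. Subtracting shows that $\tilde A_d-A_d$ is linear in $x$ up to $o(|x|)$, which gives (ii).

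The displayed bounds are the Fr\'echet bounds given $S$, attained by the countermonotone and comonotone couplings. If one marginal is degenerate, the coupling is unique. If both are nondegenerate with positive probability, the values of $\E^*[Y^0Y^1]$ under the comonotone and the independent couplings differ by
\[
\E^*\iint\big[\min\{F_0(y_0|S),F_1(y_1|S)\}-F_0(y_0|S)F_1(y_1|S)\big]dy_0\,dy_1 .
\]
This is positive, because a nondegenerate distribution function lies strictly between $0$ and $1$ on some interval.
\qed

\bigskip\noindent\textbf{Discussions of Theorem \ref{th:sharp}:}
If $b$ does not depend on the outcome, we may take $S$ constant, and the same construction shows that every coupling of the two marginals fits the data. All additional information thus comes from the outcome-contingent part of the benefit. The bounds are narrow when forecasts are good. The $1$-Wasserstein distance between the distributions of $Y^1-Y^0$ and $S-Y^0$ is at most $\E^*|Y^1-S|$. Both the second distribution and this error bound are identified.
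$\triangle$

\bigskip
We now restrict the forecasts. Let $\pi_d(\cdot|w)$ be the distribution of $Y^d$ given $W=w$ under $P^*$, and let $G_d$ also denote the measure with that distribution function. A \emph{weight} is a measurable function $m$ on $[0,1]$ with $0<\inf m\le\sup m<\infty$. Call a weight \emph{balancing} if the measure $G_1(ds,dy)/m(s)$ is symmetric in $(s,y)$. The set of balancing weights is identified.

\begin{theorem}[Point Identification]\label{th:point}
Let Assumption \ref{a:id} hold with the benefit (\ref{eq:b}). The conditions below are imposed $P^*$-almost surely.
\newline
(a) Suppose that $q_W$ is the point mass at $Y^1$. Then $(Y^1,Y^0)$ has distribution $G_0$. The supposition holds if and only if $G_1$ is concentrated on the diagonal.
\newline
(b) Suppose that $q_W=\pi_1(\cdot|W)$ and that $Y^0$ and $Y^1$ are independent given $W$. Then $(Y^1,Y^0)$ has distribution $G_0$.
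\newline
(c) Suppose that $q_W(ds)\propto m(s)\pi_1(ds|W)$ for an unknown weight $m$, and that $Y^0$ and $Y^1$ are independent given $W$. Then $m$ is balancing. For every balancing weight $\tilde m$, the measure $G_0(ds,dy)/\tilde m(s)$ is proportional to the distribution of $(Y^1,Y^0)$ under $P^*$ reweighted by
\[
\omega(W)=\int\frac{q_W(ds)}{\tilde m(s)} .
\]
If, in addition, $P^*(\I\{S\in A\}\ne\I\{Y^1\in A\})>0$ whenever $0<P^*(S\in A)<1$, then $m$ is identified up to scale, almost everywhere with respect to the distribution of $S$.
\end{theorem}

In cases (a) and (b), the distribution function of the individual effect $Y^1-Y^0$ is
\begin{equation}\label{eq:H}
H(t)=P^*(S-Y^0\le t)=\int\I\{s-y\le t\}\,G_0(ds,dy).
\end{equation}
In particular, $H(0)$ is the share of marginal compliers whose outcome the treatment does not raise.

\bigskip\noindent\textbf{Proof of Theorem \ref{th:point}:}
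In case (a), $S=Y^1$. Conversely, suppose that $S=Y^1$ almost surely. The two are independent given $W$, so both are degenerate at the same point given $W$. In case (b), $(S,Y^0)$ and $(Y^1,Y^0)$ both have distribution $\pi_1(\cdot|W)\otimes\pi_0(\cdot|W)$ given $W$.

In case (c), put $\bar m(w)=\int m(s)\,\pi_1(ds|w)$. Then
\[
G_d(ds,dy)=m(s)\,\Gamma_d(ds,dy),\qquad\Gamma_d=\E^*\Big[\frac{\pi_1(\cdot|W)\otimes\pi_d(\cdot|W)}{\bar m(W)}\Big].
\]
The measure $\Gamma_1$ is symmetric, so $m$ is balancing. Let $\tilde m$ be balancing and put $\gamma=m/\tilde m$. Both $\Gamma_1$ and $\gamma(s)\Gamma_1$ are symmetric, so $\gamma(s)=\gamma(y)$ for $\Gamma_1$-almost every $(s,y)$. For almost every $w$, two independent draws from $\pi_1(\cdot|w)$ therefore give the same value of $\gamma$. Thus $\gamma$ equals a constant $\bar\gamma(w)$ almost everywhere under $\pi_1(\cdot|w)$. It follows that $\omega=\bar\gamma/\bar m$ and
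\[
\frac{G_0(ds,dy)}{\tilde m(s)}=\gamma(s)\Gamma_0(ds,dy)=\E^*\big[\omega(W)\,\pi_1(ds|W)\pi_0(dy|W)\big].
\]
By conditional independence, this is the reweighted joint distribution up to normalization. Finally, $G_1$ and $\Gamma_1$ have the same null sets, so $\gamma(S)=\gamma(Y^1)$ almost surely. If $\gamma(S)$ were not constant, some set $A=\{\gamma\le c\}$ would violate the last condition.
\qed

\bigskip\noindent\textbf{Discussions of Theorem \ref{th:point}:}
Case (a) allows arbitrary heterogeneity in utility. Case (b) allows individuals to be uncertain about both outcomes, as long as whatever makes the outcomes dependent is known to them. The dimension of that knowledge is unrestricted, and no measurement of it is needed. In case (b), moreover, $\mathrm{Cov}^*(S,Y^1)=\mathrm{Var}^*(\E^*[Y^1|W])$. So $G_1$ identifies the forecastable part of the variance of $Y^1$, the kind of quantity that Cunha, Heckman and Navarro (2005) obtain from a factor model.

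Case (c) covers correct beliefs with marginal utilities $\lambda_w(s)$ proportional to a common $m(s)$. By (\ref{eq:exp}), the reweighted population is that of the marginal compliers with a bonus proportional to $1/\tilde m(Y^1)$. Separating marginal utility from probabilities is in the spirit of Ross (2015), who uses a different restriction.

The joint distribution in cases (a) and (b) is computed from $G_0$, and hence from take-up and the outcomes of the untreated alone. The benefit may therefore put a kink in participants' outcomes directly, violating Assumption \ref{a:id} (ii) for $d=1$, provided that the rest of the assumption holds.

Two ordinary kinks already give part of the answer. Let $b(x,s)=(x_1)_++(x_2)_+s$, a kink in a grant and a kink in a subsidy rate. By (\ref{eq:exp}), the slope of $\mu_d(\cdot,y)$ changes at the origin by $e_df^*P^*(Y^d\le y)$ along the first axis, and by $e_df^*\E^*[S\I\{Y^d\le y\}]$ along the second. Under the suppositions of (a) or (b), these identify $\E^*[Y^1Y^0]$ and hence the variance of individual effects. For a binary outcome they identify the whole joint distribution.
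$\triangle$

\section{Estimation: a Practical Guideline}\label{sec:est}

We estimate $G_0$, $G_1$ and $H$ from a random sample $\{Y_i,D_i,X_i\}_{i=1}^n$ in design (\ref{eq:b}). The estimator splits the indicator $\I\{S\le k\}$ into smooth pieces of widths $2^{-j}$ and inverts each piece separately, as in the wavelet--vaguelette method of Donoho (1995). The additional step here is to use a different distance from the origin for each piece. A narrow feature in the angle $x_1/x_2$ is hard for a smooth confounder to imitate. It can therefore be measured farther from the origin, where there are more observations.

Choose a smooth nondecreasing $\Phi$ with $\Phi=0$ on $(-\infty,0]$ and $\Phi=1$ on $[1,\infty)$, and a smooth probability density $\rho$ supported in $[1/2,1]$. Set
\[
\delta_n=n^{-1/6},\qquad J=\lceil\log_2(1/\delta_n)\rceil,\qquad r_j=\tfrac1{10}\,\delta_n2^{7j/8}.
\]
The pieces are $\chi_0(z)=\Phi(z)-\Phi(z-2)$ and $\chi_j(z)=\Phi(2^jz)-\Phi(2^{j-1}z)$ for $j\ge1$. Define the kernels
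\[
K_j(x,k)=\frac{1}{r_jx_2^2}\,\rho\Big(\frac{x_2}{r_j}\Big)\chi_j''\Big(k-\frac{x_1}{x_2}\Big),
\]
taken to be zero unless $r_j/2\le x_2\le r_j$, and the sample means
\[
\hat N_d(t,a,y)=\frac{2d-1}{n}\sum_{i=1}^n\I\{D_i=d,\,Y_i\le y\}\sum_{j=0}^JK_j(X_i,\,t+aY_i).
\]
The estimators are
\begin{equation}\label{eq:est}
\hat G_d(k,y)=\frac{\hat N_d(k,0,y)}{\hat N_d(1,0,1)}\qquad\text{and}\qquad\hat H(t)=\frac{\hat N_0(t,1,1)}{\hat N_0(1,0,1)},
\end{equation}
truncated to $[0,1]$ and set to zero if the denominator is not positive. The density of $X$ cancels from these ratios and need not be estimated.

Under the conditions of Appendix \ref{sec:theory}, piece $j$ has bias at most of order $r_j2^{-j}$ and variance at most of order $8^j/(nr_j^4)$. Both bounds decay geometrically when $r_j$ grows faster than $2^{3j/4}$ and more slowly than $2^j$ by geometric factors. This explains the exponent $7/8$, and why the coarsest piece determines the rate $n^{-1/6}$. That rate is the one of Stone (1980) for a first derivative of a twice differentiable function of two variables.

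\section{Summary}\label{sec:sum}

A kink in a lump-sum benefit identifies the two marginal outcome distributions of marginal compliers. The outcome-contingent benefit (\ref{eq:b}) identifies each of them jointly with a draw from the individual's forecast. This gives sharp bounds on the joint distribution when beliefs are unrestricted, and the joint distribution itself under the conditions of Theorem \ref{th:point}. In cases (a) and (b) of that theorem, and under Assumption \ref{a:est} below, the distribution of individual effects has the same minimax rate as their mean.

All of these results concern marginal compliers at a point where the two benefit formulas coincide. We have not derived confidence bands, nor rates for the sharp bounds or for case (c).

\appendix
\newpage
\section*{Mathematical Appendix}

\section{Estimation: Formal Theory}\label{sec:theory}

Fix $M<\infty$. Let $\mathcal{P}(M)$ be the set of models with the benefit (\ref{eq:b}) that satisfy Assumption \ref{a:id} and the following condition.

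\begin{assumption}\label{a:est}
The following hold for $x\in[-1,1]^2$ and $d\in\{0,1\}$.
\newline
(i) $h(x,w)=\int u_w(b(x,s),s,x)\,q_w(ds)$, where $u_w(0,s,0)=0$ and $\partial_zu_w(0,s,0)=1$. The function $u_w(z,s,x)$ is twice continuously differentiable in $(z,x)$ for $z\in[0,2]$, with first and second derivatives bounded by $M$.
\newline
(ii) $(W,Y^d,V,X)$ has a density $p_d(w,y,v,x)$ with respect to $\nu_d(dw,dy)\,dv\,dx$ for some probability measure $\nu_d$. Put $\bar p_1=\int_{-\infty}^0p_1\,dv$ and $\bar p_0=\int_0^\infty p_0\,dv$. Then $p_d$ is twice continuously differentiable in $(v,x)$, and $\bar p_d$ in $x$, with all derivatives of orders zero to two bounded by $M$.
\newline
(iii) Under $\nu_d(dw,dy)q_w(ds)$, the variable $s$ has a Lebesgue density bounded by $M$. For $d=0$, so does $s-y$.
\newline
(iv) $c_0=f_{VX}(0,0)\ge1/M$.
\end{assumption}

Part (i) is the expected utility model of Section \ref{sec:id} with two bounded derivatives. Part (ii) asks the same of the confounding. Part (iii) bounds two densities but does not require them to be continuous. Part (iv) keeps the mass of marginal compliers away from zero.

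\begin{theorem}[Minimax Rate]\label{th:rate}
(i) There is a constant $C$, depending only on $M$, $\Phi$ and $\rho$, such that for all $n$ and all models in $\mathcal{P}(M)$,
\[
\E\Big[\max_{d}\sup_{k,y\in[0,1]}|\hat G_d(k,y)-G_d(k,y)|+\sup_{t\in[-1,1]}|\hat H(t)-H(t)|\Big]\le Cn^{-1/6}.
\]
(ii) Let $\mathcal{P}_a(M)$ consist of the models in $\mathcal{P}(M)$ that satisfy the supposition of Theorem \ref{th:point} (a). Let $\vartheta$ be any one of $H(0)$, $G_0(1,1/2)$, the average effect $\E^*[Y^1-Y^0]$, and the quantile treatment effect under $P^*$ at a fixed $\theta\in(0,1)$. If $M$ exceeds an absolute constant, there is $c>0$ such that for all $n$,
\[
\inf_{\hat\vartheta}\ \sup_{\mathcal{P}_a(M)}\E|\hat\vartheta-\vartheta|\ge cn^{-1/6},
\]
where the infimum is over all estimators based on $\{Y_i,D_i,X_i\}_{i=1}^n$.
\end{theorem}

Part (i) does not require forecasts to be correct. Cases (a) and (b) of Theorem \ref{th:point} are needed only to read $G_0$ and $H$ as the distributions of $(Y^1,Y^0)$ and $Y^1-Y^0$.

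\section{Auxiliary Lemmas and Proofs}\label{sec:proofs}

Below, $\lesssim$ hides constants that depend only on $M$ and on fixed auxiliary functions such as $\Phi$ and $\rho$. We write $\partial_1$ for $\partial/\partial x_1$, and $e_d=2d-1$ as before.

\subsection{Auxiliary Lemmas}

Under Assumption \ref{a:est}, the sub-density of $(W,Y,X)$ on $\{D=d\}$, with respect to $\nu_d(dw,dy)\,dx$, is
\[
g_d(w,y,x)=\bar p_d(w,y,x)+e_d\int_0^{h(x,w)}p_d(w,y,v,x)\,dv\lesssim1 .
\]

\begin{lemma}\label{l:bias}
Let Assumption \ref{a:est} (i) and (ii) hold. For every smooth $\Omega$ with compact support in $(-1,1)\times(0,1)$ and every $(w,y)$,
\begin{multline*}
\Big|e_d\int g_d(w,y,x)\,\partial_1^2\Omega(x)\,dx-p_d(w,y,0,0)\iint\Omega(x_2s,x_2)\,dx_2\,q_w(ds)\Big|\\
\lesssim\int|\Omega(x)|\,dx+\iint x_2|\Omega(x_2s,x_2)|\,dx_2\,q_w(ds).
\end{multline*}
\end{lemma}

\begin{proof}
Suppress $(w,y)$ and fix $x_2\in(0,1)$. The function $x_1\mapsto e_dg_d(x)$ is Lipschitz. Its right derivative is $\zeta(x)+\int\alpha_s(x)\I\{x_1\ge x_2s\}\,q(ds)$, where
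\begin{align*}
\alpha_s(x)&=p_d(h(x),x)\,(\partial_zu)(b(x,s),s,x),\\
\zeta(x)&=e_d\partial_1\bar p_d(x)+\int_0^{h(x)}\partial_1p_d(v,x)\,dv+p_d(h(x),x)\int(\partial_1u)(b(x,s),s,x)\,q(ds).
\end{align*}
Since $b$ and $h$ are bounded and Lipschitz, $\alpha_s$ and $\zeta$ are Lipschitz in $x$ with constants $\lesssim1$. The function $\{\alpha_s(x)-\alpha_s(x_2s,x_2)\}\I\{x_1\ge x_2s\}$ is then also Lipschitz in $x_1$. So the right derivative equals
\[
\tilde\zeta(x)+\int\alpha_s(x_2s,x_2)\I\{x_1\ge x_2s\}\,q(ds),
\]
where $\tilde\zeta$ is Lipschitz in $x_1$ with constant $\lesssim1$. Two integrations by parts give
\[
e_d\int g_d\,\partial_1^2\Omega\,dx_1=\int\Omega\,\partial_1\tilde\zeta\,dx_1+\int\alpha_s(x_2s,x_2)\,\Omega(x_2s,x_2)\,q(ds).
\]
Because $\alpha_s(0)=p_d(0,0)$, we have $|\alpha_s(x_2s,x_2)-p_d(0,0)|\lesssim x_2$. Integrating over $x_2$ completes the proof.
\end{proof}

\begin{lemma}[van der Vaart and Wellner, 1996, Lemma 3.4.2]\label{l:max}
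Let $\mathcal{F}$ be a class of measurable functions with $Pf^2<\sigma^2$ and $|f|\le B$ for all $f\in\mathcal{F}$. Put $\mathcal{J}=\int_0^\sigma\{1+\log N_{[\,]}(\varepsilon,\mathcal{F},L_2(P))\}^{1/2}d\varepsilon$, where $N_{[\,]}$ is the bracketing number. The empirical measure $P_n$ of $n$ independent draws from $P$ satisfies
\[
\E\sup_{f\in\mathcal{F}}|P_nf-Pf|\lesssim\frac{\mathcal{J}}{\sqrt n}+\frac{\mathcal{J}^2B}{\sigma^2n},
\]
with a universal constant.
\end{lemma}

\subsection{Proof of Theorem \ref{th:rate} (i)}

Assumptions \ref{a:id} (iii) and \ref{a:est} (ii) each provide a version of $\E[\phi(W)\I\{Y^d\le y\}|V=v,X=x]$, for bounded $\phi$, that is continuous at the origin. The two versions must agree there. Hence $(W,Y^d)$ has $\nu_d$-density $p_d(\cdot,\cdot,0,0)/c_0$ under $P^*$.

Fix $(d,a)\in\{(0,0),(1,0),(0,1)\}$. For $t\in[-1,1]$ and $y\in[0,1]$, put
\[
N_d(t,a,y)=c_0\,P^*(S-aY^d\le t,\,Y^d\le y).
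\]
We show that $\E\sup_{t,y}|\hat N_d-N_d|\lesssim\delta_n$, and then pass to the ratios.

\medskip\noindent\textbf{Step 1 (bias).}
Each $\chi_j$ is supported in an interval of length $\lesssim2^{-j}$ inside $[0,3]$, and its $l$-th derivative is $\lesssim2^{jl}$ for $l\le3$. For $k\in[-1,2]$, define
\[
\Omega_{j,k}(x)=r_j^{-1}\rho(x_2/r_j)\,\chi_j(k-x_1/x_2).
\]
This function is supported in $Q_j=[-4r_j,4r_j]\times[r_j/2,r_j]$. Since $2^J\le2/\delta_n$, we have $r_j\le1/5$ for $j\le J$, so Lemma \ref{l:bias} applies. Moreover,
\[
\partial_1^2\Omega_{j,k}=K_j(\cdot,k),\qquad\int\Omega_{j,k}(x_2s,x_2)\,dx_2=\chi_j(k-s),\qquad\int|\Omega_{j,k}|\,dx\lesssim r_j2^{-j}.
\]
Apply the lemma at $(w,y')$ with $k=t+ay'$, multiply by $\I\{y'\le y\}$, and integrate against $\nu_d(dw,dy')$. By Assumption \ref{a:est} (iii), the last term of the lemma contributes at most
\[
r_j\iint|\chi_j(t+ay'-s)|\,q_w(ds)\,\nu_d(dw,dy')\lesssim r_j2^{-j}.
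\]
For $z\le2$, the sum $\sum_{j\le J}\chi_j(z)$ telescopes to $\Phi(2^Jz)$. Since $t+aY^d-S\le2$, summing over $j$ gives
\[
\Big|\E\hat N_d(t,a,y)-c_0\E^*\big[\Phi(2^J(t+aY^d-S))\I\{Y^d\le y\}\big]\Big|\lesssim\sum_jr_j2^{-j}\lesssim\delta_n\sum_j2^{-j/8}\lesssim\delta_n .
\]
The function $\Phi(2^Jz)$ differs from $\I\{z\ge0\}$ only on $[0,2^{-J}]$. By Assumption \ref{a:est} (ii) and (iii), replacing it with that indicator changes the second term by at most $M^22^{-J}\le M^2\delta_n$. Therefore $\sup_{t,y}|\E\hat N_d-N_d|\lesssim\delta_n$.

\medskip\noindent\textbf{Step 2 (stochastic error).}
Let $\mathcal{F}_j$ be the class of functions $\I\{D=d,Y\le y\}K_j(X,t+aY)$, indexed by $(t,y)$. We have
\[
|K_j|\lesssim4^jr_j^{-3},\qquad|\partial K_j/\partial k|\lesssim8^jr_j^{-3}.
\]
For each $k$, the support of $K_j(\cdot,k)$ has area $\lesssim r_j^22^{-j}$. As $g_d\lesssim1$, integrating first in $x$ shows that every $f\in\mathcal{F}_j$ satisfies $Pf^2<\sigma_j^2$, where $\sigma_j$ is a constant multiple of $2^{3j/2}r_j^{-2}$.

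For $\eta\in(0,1)$, divide the range of $t$ into intervals of length at most $\eta$. Divide the range of $y$ into $\lesssim\eta^{-2}$ cells, each a single point or an interval of $\nu_d$-mass at most $\eta^2$. This gives $\lesssim\eta^{-3}$ product cells. Two functions indexed in the same product cell differ by at most a constant times
\[
8^jr_j^{-3}\,\I\{D=d,\,X\in Q_j\}\,(\eta+\I\{Y\in I\}),
\]
where $I$ is the $y$-cell if that cell is an interval and is empty otherwise. The $L_2(P)$ norm of this bound is $\lesssim8^jr_j^{-2}\eta\lesssim2^{3j/2}\sigma_j\eta$. Thus
\[
N_{[\,]}(\varepsilon\sigma_j,\mathcal{F}_j,L_2(P))\lesssim(2^{3j/2}/\varepsilon)^3\qquad\text{for }0<\varepsilon\le1,
\]
and the entropy integral is $\lesssim\sigma_j\sqrt{j+1}$.

By the choice of $r_j$, we have $\sigma_j\lesssim\delta_n^{-2}2^{-j/4}$ and $4^jr_j^{-3}\lesssim\delta_n^{-3}2^{-5j/8}$. Lemma \ref{l:max} and $n=\delta_n^{-6}$ give
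\[
\E\sup_{t,y}|\hat N_d-\E\hat N_d|\lesssim\sum_{j\ge0}\Big\{\frac{\sqrt{j+1}\,2^{-j/4}}{\delta_n^2\sqrt n}+\frac{(j+1)2^{-5j/8}}{\delta_n^3n}\Big\}\lesssim\delta_n .
\]

\medskip\noindent\textbf{Step 3 (ratios).}
Let $\Delta$ be the supremum of $|\hat N_d-N_d|$ over $(t,y)$ and the three pairs $(d,a)$. Steps 1 and 2 give $\E\Delta\lesssim\delta_n$. The denominators in (\ref{eq:est}) estimate $N_d(1,0,1)=c_0$. If $\Delta<c_0/2$, they exceed $c_0/2$, and each ratio is within $4\Delta/c_0$ of its target. If $\Delta\ge c_0/2$, truncation bounds the error by $1\le2\Delta/c_0$. Since $c_0\ge1/M$, the claim follows.
\qed

\subsection{Proof of Theorem \ref{th:rate} (ii)}

We construct two models whose marginal compliers differ by order $\delta$. A smooth change among people who never participate hides this difference, except on the disc $|x|\le\delta$.

\medskip\noindent\textbf{Step 1 (construction).}
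Fix a smooth density $\psi$ with compact support in $(0,1)$, and put $\beta(x)=\int b(x,s)\psi(s)\,ds$. This function is positively homogeneous of degree one. It is smooth where $x_2\ne0$, and it is locally linear where $|x_2|<|x_1|$. It is therefore smooth away from the origin, with derivatives of order $l$ that are $\lesssim|x|^{1-l}$. Let $\xi$ be smooth with values in $[0,1]$, equal to $0$ on $|x|\le1/2$ and to $1$ on $|x|\ge1$. For $0<\delta\le1$, put $\beta_\delta(x)=\beta(x)\xi(x/\delta)$. On $[-1,1]^2$, the derivatives of $\delta\beta_\delta$ of orders zero to two are bounded uniformly in $\delta$.

Fix three smooth, compactly supported functions of $v$:
\begin{itemize}
\item a probability density $f_V$ equal to $1/8$ on $[-1,5]$;
\item a function $\tau_0$ supported in $[-1,3]$, equal to $1$ on $[0,2]$, with $\int_0^\infty\tau_0=0$;
\item a function $\tau_1$ supported in $[3,5]$, with $\int\tau_1=1$.
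\end{itemize}
In model $P_\delta$, let $X$ be uniform on $[-1,1]^2$, $W=Y^1$, $q_w$ the point mass at $w$, and $h(x,w)=b(x,w)$. Given $X=x$, let $(Y^1,Y^0,V)$ have density
\[
\psi(y_1)\Big[f_V(v)+\delta(2y_0-1)\{\tau_0(v)+\tau_1(v)\beta_\delta(x)\}\Big],\qquad y_0\in[0,1].
\]
The perturbation integrates to zero in $y_0$ and is supported in $v\in[-1,5]$, so this is a density for small $\delta$. Model $P_0$ omits the perturbation. Both models satisfy Assumption \ref{a:id}. They also satisfy Assumption \ref{a:est} for an absolute constant $M$. To see this, take $u_w(z,s,x)=z$, take $\nu_0(dw,dy)=\psi(w)\,dw\,dy$, and let $\nu_1$ be the distribution of $(W,W)$. Hence both belong to $\mathcal{P}_a(M)$.

\medskip\noindent\textbf{Step 2 (the data are close).}
The distribution of $(Y^1,V,X)$ is the same in both models, so the data agree on $\{D=1\}$. Since $0\le b\le2$, the sub-densities of $Y$ on $\{D=0\}$ given $X=x$ differ by
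\[
\delta(2y-1)\int\psi(w)\int_{b(x,w)}^\infty\{\tau_0(v)+\tau_1(v)\beta_\delta(x)\}\,dv\,dw=\delta(2y-1)\{\beta_\delta(x)-\beta(x)\}.
\]
This vanishes for $|x|\ge\delta$, and is $\lesssim\delta^2$ in absolute value elsewhere. Under $P_0$, the sub-density is at least $P_0(V>2)\ge3/8$. The $\chi^2$ divergence for one observation is therefore at most $C_1\delta^6$ for some constant $C_1$. Take $\delta=c_1n^{-1/6}$, with $c_1\le1/8$ small enough for Step 1 and for $\exp(C_1c_1^6)\le2$. The divergence between the two samples is then at most $(1+C_1\delta^6)^n-1\le1$, so their total variation distance is at most $1/2$.

\medskip\noindent\textbf{Step 3 (the parameters are separated).}
Among the marginal compliers of $P_\delta$, $Y^1$ has density $\psi$ and is independent of $Y^0$. The distribution function of $Y^0$ is $y-8\delta y(1-y)$, and its density is at most $2$. Relative to $P_0$, the parameters change in absolute value as follows:
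\begin{itemize}
\item $H(0)$ by $8\delta\int w(1-w)\psi(w)\,dw$;
\item $G_0(1,1/2)$ by $2\delta$;
\item the average effect by $4\delta/3$;
\item the quantile treatment effect at $\theta$ by at least $4\delta\theta(1-\theta)$.
\end{itemize}
For any estimator, writing $P_0^n$ and $P_\delta^n$ for the distributions of the sample,
\[
\E_0|\hat\vartheta-\vartheta_0|+\E_\delta|\hat\vartheta-\vartheta_\delta|\ge|\vartheta_\delta-\vartheta_0|\int\min(dP_0^n,dP_\delta^n)\ge\tfrac12|\vartheta_\delta-\vartheta_0|.
\]
The right side is at least a positive constant times $n^{-1/6}$.
\qed

\end{document}
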